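# Comparing Junction Graphs for the Generalized Distributive Law

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Aji and McEliece showed that a collection of regions usually has many junction graphs, each with its own Bethe-Kikuchi approximation to the free energy. We determine when one of them is always at least as accurate as another. For ferromagnetic (log-supermodular) kernels, this happens exactly when the first graph *routes* the second, that is, carries each of its edge labels intact along a path. For Ising ferromagnets in a positive field, the generalized distributive law converges to the Bethe-Kikuchi minimum on every junction graph, and the same condition decides when every magnetization is at least as accurate. For arbitrary positive kernels, only the trivial comparisons hold. A junction graph that is best for all ferromagnets exists if and only if the regions containing each single variable have a junction tree. Deciding whether a given junction graph can be uniformly improved for ferromagnets is NP-complete.

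## 1. Introduction.

Our aim is to decide how a junction graph should be chosen. Aji and McEliece [3] proved that if the $k$th variable lies in $m_k$ regions, then the regions have $\prod_k m_k^{m_k-2}$ junction graphs. Each supports a version of the generalized distributive law (GDL) [2], whose fixed points are the stationary points of a Bethe-Kikuchi (BK) free energy. The minimum $F_{\mathcal G}$ of this function estimates the true free energy $F$. When is one junction graph $\mathcal G$ sure to give an estimate as good as that of another, $\mathcal G'$? Blackwell [4] asked the analogous question about statistical experiments.

For arbitrary positive kernels, this happens only if $\mathcal G$ has no cycles or the two estimates always coincide (Theorem 5). For ferromagnets there is a nontrivial order, which can be read from the labels (Theorem 4, our main result). It comes from an inequality valid for any two junction graphs: $F_{\mathcal G}-F_{\mathcal G'}$ is at most the information shared by variables that travel together in $\mathcal G'$ and separately in $\mathcal G$ (Theorem 3). These statements concern global minima, which the GDL need not find in general. For Ising ferromagnets in a positive field it does find them, and the order then governs each individual magnetization (Theorem 6).

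The closest earlier result is Ruozzi's theorem [10] that the Bethe approximation overestimates the free energy of a ferromagnet. It uses Vontobel's graph-cover formula [11], and we rely on both. Weller and Jebara [13] showed that clamping a variable improves this bound for binary pairwise models. Welling, Minka, and Teh [14] gave moves on region graphs that preserve the approximation, and Mateescu et al. [9] compared join graphs experimentally. We know of no earlier criterion that ranks junction graphs by accuracy.

The paper is arranged as follows. Section 2 defines routing and settles its combinatorics. Section 3 recalls the BK free energy and its relation to graph covers. Section 4 compares the free energies of two junction graphs, and Section 5 compares their beliefs.

## 2. Junction Graphs and Routing.

Let $\mathcal R=(R_v)_{v\in V}$ be a finite family of nonempty sets, called *regions*, with union $[n]=\{1,\dots,n\}$. Put $V_k=\{v:k\in R_v\}$. As in [3], a *junction graph* $\mathcal G$ for $\mathcal R$ amounts to a choice of a tree $T_k$ on the vertex set $V_k$ for each $k$. Its edge set is $E=\bigcup_k T_k$, and the *label* of an edge is $L(e)=\{k:e\in T_k\}$. Primed symbols refer to a second junction graph $\mathcal G'$ for $\mathcal R$.

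An *$S$-path* is a path whose edge labels all contain $S$. If $k\in S$, it lies in $T_k$, and so is determined by its ends. We say that $\mathcal G$ *routes* $\mathcal G'$, and write $\mathcal G\succeq\mathcal G'$, if the ends of each $e\in E'$ are joined in $\mathcal G$ by an $L'(e)$-path, the *route* of $e$. This relation is transitive and can be tested in polynomial time. Two graphs that route each other are *equivalent*. We write $\mathcal G\succ\mathcal G'$ if $\mathcal G\succeq\mathcal G'$ and they are not equivalent.

**Lemma 1.** *If $\mathcal G\succeq\mathcal G'$, then $|E|\le|E'|$, with equality if and only if the graphs are equivalent.*

**Proof:** Sending each edge to its route defines a linear map $\mathbb F_2^{E'}\to\mathbb F_2^{E}$. Let $e=uv\in E$ and $k\in L(e)$. The path from $u$ to $v$ in $T'_k$ is sent to a subgraph of $T_k$ whose odd-degree vertices are $u$ and $v$, that is, to $e$. So the map is onto. If $|E|=|E'|$ it is also one-to-one, so these paths coincide for all $k\in L(e)$, and $\mathcal G'\succeq\mathcal G$. Conversely, equivalence gives the inequality in both directions. ▪

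Call $\mathcal R$ *locally acyclic* if, for each $k$, the subfamily $(R_v)_{v\in V_k}$ has a junction tree. This means a tree on $V_k$ in which the regions containing any given variable form a subtree.

**Theorem 1.** *Some junction graph for $\mathcal R$ routes all the others if and only if $\mathcal R$ is locally acyclic. In that case one can be constructed in polynomial time.*

**Proof:** Any pair $uv$ of intersecting regions is an edge with label $R_u\cap R_v$ in some junction graph. So $\mathcal G$ routes all junction graphs exactly when every such pair is joined in $\mathcal G$ by an $(R_u\cap R_v)$-path. If this holds, each $T_k$ is a junction tree.

Conversely, let $\mathcal R$ be locally acyclic. Make one list of all pairs $uv$, in order of decreasing $|R_u\cap R_v|$. Build each $T_k$ from this list by Kruskal's algorithm on $V_k$. A maximum-weight spanning tree is a junction tree whenever one exists [2, Section IV], so each $T_k$ is a junction tree.

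Let $S=R_u\cap R_v$ and $k\in S$. The set $V_S$ of regions containing $S$ induces a subtree of $T_k$. Kruskal's tree is characterized by the property that each omitted pair is listed after all edges of the tree path joining its ends. Subtrees inherit this property. So the induced subtree is Kruskal's tree on $V_S$, which does not depend on $k\in S$. Its path from $u$ to $v$ is therefore an $S$-path. ▪

For the maximal cliques of a locally chordal graph, a construction of this kind is due to Abrishami and Knappe [1], extending work of Gavril.

As an example, take the regions $\{1,2,3\},\{1,3,4\},\{3,4,5\},\{2,3,5\}$ of [3, Figure 4]. The trees $T_1,T_4,T_5,T_2$ are the sides of a square, and there are 16 choices for $T_3$. Here $\mathcal G\succeq\mathcal G'$ means that $T_3$ uses every side that $T_3'$ uses. Four junction graphs are maximal, and no two of these are comparable. In general, maximality is hard to recognize.

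**Theorem 2.** *Given $\mathcal G'$, it is NP-complete to decide whether there is a $\mathcal G\succ\mathcal G'$, even if each variable lies in at most five regions.*

**Proof:** The problem is clearly in NP. We reduce from 3-SAT. We specify $\mathcal G'$ as a graph with a list of subtrees $T'_k$. The region at a vertex consists of the variables whose trees contain that vertex.

Each edge will be *fixed* or *loose*. A loose edge has an *apex*, a vertex that completes it to a triangle with a fixed side. For each fixed edge, list the tree consisting of that edge. For each loose edge, list the tree consisting of that edge and a fixed side of its triangle. In any $\mathcal G\succeq\mathcal G'$, a fixed edge is then its own route. A loose edge is either its own route or is *diverted* through its apex.

The routes of the edges of $T'_k$ connect $V_k$, so their union is $T_k$. Hence the graphs $\mathcal G\succeq\mathcal G'$ correspond to the *feasible* sets of diverted edges, meaning those for which every such union is a tree on $V_k$. The trees listed so far do not restrict feasibility.

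To impose restrictions we list paths $x\,s\,z\,s'$. Here $xs$ is loose with apex $s'$, and each of $sz,zs'$ is fixed or is loose with triangle $szs'$. Diverting any edge of this path brings in $ss'$. The union of its routes is therefore a tree exactly when the following holds.

(∗) At most one of $sz,zs'$ is diverted, and if $xs$ is diverted then one of them is.

Begin with a fixed edge $oo'$. A *page* is a vertex joined to both $o$ and $o'$. A loose edge from $o$ to a page has apex $o'$, and vice versa. If $e$ is such an edge and $z$ is another page, write $e\Rightarrow z$ for the path with edges $e,oz,o'z$. Given a formula, add the following.

- A page $t$, with $ot$ loose and $o't$ fixed.
- For each Boolean variable, a page $p$ for its positive literal, a page $y$ for its negative literal, and a vertex $r$. The edges $op,o'y$ are loose, and $o'p,oy,o'r$ are fixed. The edges $pr,ry$ are loose with apex $o'$. List the four paths $o\,p\,r\,o'$; $r\,p\,o\,o'$; $y\,r\,p\,o'$; and $p\,r\,y\,o'\,o$.
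- For each clause, with literal pages $\ell_1,\ell_2,\ell_3$, two pages $c,d$ whose four edges are loose. List $ot\Rightarrow c$, $oc\Rightarrow\ell_1$, $o'c\Rightarrow d$, $od\Rightarrow\ell_2$, and $o'd\Rightarrow\ell_3$.
- The path $e\Rightarrow t$, for each loose edge $e\ne ot$ from $o$ or $o'$ to a page.

Rule (∗) applies to the first three paths of a Boolean variable. The fourth yields a tree unless $pr$ is diverted without $ry$, or $ry$ and $o'y$ are both diverted. Together the four paths say that $op,pr,ry$ are diverted all together or not at all, and never along with $o'y$.

A nonempty feasible set must therefore contain $ot$. It then contains the edge of some literal in each clause, and never the edges of two opposite literals. So the formula is satisfiable.

Conversely, take a satisfying assignment. Divert $ot$, and divert $op,pr,ry$ for true variables and $o'y$ for false ones. In each clause choose a true literal, and divert $\{oc\}$, $\{o'c,od\}$, or $\{o'c,o'd\}$ according to its position. This set is feasible. The resulting graph has lost $ot$ and gained no edge, so $\mathcal G\succ\mathcal G'$ by Lemma 1. ▪

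## 3. Ferromagnets and Graph Covers.

Let the variables take values in $A=\{0,\dots,q-1\}$, where $q\ge2$. Attach to each region a positive *kernel* $\alpha_v$ on $A^{R_v}$, and put

$$Z=\sum_{x\in A^n}\prod_v\alpha_v(x_{R_v}),\qquad F=-\ln Z.$$

A family $b$ of distributions $b_v$ on $A^{R_v}$, called *beliefs*, is *$\mathcal G$-consistent* if for each edge $e=uv$ the beliefs $b_u,b_v$ have the same marginal $b_e$ on $L(e)$. With $H$ denoting entropy, the BK entropy and free energy are

$$H_{\mathcal G}(b)=\sum_{v\in V}H(b_v)-\sum_{e\in E}H(b_e),\qquad \widetilde F_{\mathcal G}(b)=-\sum_v\mathbb E_{b_v}\ln\alpha_v-H_{\mathcal G}(b).$$

Let $F_{\mathcal G}$ be the minimum of $\widetilde F_{\mathcal G}$ over consistent beliefs. If $\mathcal G$ has no cycles, then $F_{\mathcal G}=F$ [3]. The next fact is known for the ordinary Bethe free energy [15].

**Lemma 2.** *Every minimizer of $\widetilde F_{\mathcal G}$ is strictly positive.*

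**Proof:** Suppose $b_w$ has a zero. Then changing a suitable single variable $x_k$ leads out of its support. Form consistent beliefs $b'$ by replacing $x_k$, wherever it occurs, with an independent uniform symbol. Let $z_v,z_e$ be the masses that $b'$ puts outside the supports of $b_v,b_e$. They vanish off $T_k$, and $z_e\le z_v$ when $v$ is an end of $e$. Pairing each edge of $T_k$ with its end farther from $w$ gives $z=\sum z_v-\sum z_e\ge z_w>0$. Thus

$$\widetilde F_{\mathcal G}((1-t)b+tb')=\widetilde F_{\mathcal G}(b)-z\,t\ln(1/t)+O(t),$$

and $b$ is not a minimizer. ▪

The kernels are *ferromagnetic* if

$$\alpha_v(x\vee y)\,\alpha_v(x\wedge y)\ge\alpha_v(x)\,\alpha_v(y)$$

for all $v,x,y$, where $\vee,\wedge$ are the coordinatewise maximum and minimum. They are *strictly ferromagnetic* if the inequality is strict whenever $x,y$ are incomparable.

For the rest of this section we allow an edge to be split into parallel edges whose labels partition its label. The definitions above still make sense.

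An *$M$-cover* $\mathcal N$ of $\mathcal G$ has $M$ numbered copies of each vertex. For each edge $uv$ it has a perfect matching between the copies of $u$ and those of $v$. The tree $T_k$ lifts to $M$ disjoint trees, and we give each its own copy of $x_k$. With the kernels copied, $\mathcal N$ is a junction graph for a model on $Mn$ variables. Write $Z(\mathcal N)$ for its partition function, and put $F(\mathcal N)=-M^{-1}\ln Z(\mathcal N)$.

Ruozzi [10, Theorem 4.1] proved that for nonnegative log-supermodular factors on binary variables, an $M$-cover of the factor graph has partition function at most $Z^M$. To apply this for any $q$, encode $x_k$ by the bits $1[x_k\ge s]$, $1\le s<q$, and extend the kernels by zero. The valid bit patterns form a sublattice, so log-supermodularity is preserved. Thus, for ferromagnets,

$$F(\mathcal N)\ge F.\tag{3.1}$$

Next, average $Z(\mathcal N)$ over all $M$-covers, sorting configurations by their empirical distributions $b_v$. A random matching is compatible with two lists of the same type $b_e$ with probability $\binom{M}{Mb_e}^{-1}$. So the average is

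$$\overline Z_M=\sum_b\ \prod_v\binom{M}{Mb_v}\exp\big(M\,\mathbb E_{b_v}\ln\alpha_v\big)\prod_e\binom{M}{Mb_e}^{-1},$$

summed over consistent $b$ with $Mb$ integral. There are polynomially many terms, and rational consistent beliefs are dense among all consistent beliefs. Stirling's formula now gives Vontobel's identity [11], valid for all positive kernels:

$$\limsup_{M\to\infty}M^{-1}\ln\overline Z_M=-F_{\mathcal G}.\tag{3.2}$$

We combine these facts as in [10, Corollary 4.3].

**Lemma 3.** *For ferromagnetic kernels, $F\le F_{\mathcal G}=\sup_{\mathcal N}F(\mathcal N)$, where $\mathcal N$ ranges over the finite covers of $\mathcal G$.*

**Proof:** Equations (3.1) and (3.2) give $F\le F_{\mathcal G}$. Apply this inequality to the junction graph $\mathcal N$, using copies of a minimizer for $\mathcal G$ as trial beliefs. The result is $F(\mathcal N)\le F_{\mathcal G}$. Finally, some $M$-cover has $Z(\mathcal N)\le\overline Z_M$, so by (3.2) the supremum is $F_{\mathcal G}$. ▪

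## 4. Comparing the Free Energies.

Let $e=uv$ be an edge of $\mathcal G'$. Partition $L'(e)$ into *blocks*, placing $i$ and $j$ together when $T_i$ and $T_j$ contain the same path from $u$ to $v$. Call this partition $P_{\mathcal G}(e)$. Then $\mathcal G\succeq\mathcal G'$ exactly when each of these partitions has one block. Write $b_{e,B}$ for the marginal of $b_e$ on a block $B$.

**Theorem 3.** *For ferromagnetic kernels, any junction graphs $\mathcal G,\mathcal G'$ for $\mathcal R$, and any $\mathcal G'$-consistent beliefs $b$,*

$$F\le F_{\mathcal G}\le\widetilde F_{\mathcal G'}(b)+\sum_{e\in E'}\Big(\sum_{B\in P_{\mathcal G}(e)}H(b_{e,B})-H(b_e)\Big).\tag{4.1}$$

**Proof:** Split each edge of $\mathcal G'$ into parallel edges, one for each block, to obtain $\mathcal G''$. The beliefs $b$ are $\mathcal G''$-consistent, and the right side of (4.1) is $\widetilde F_{\mathcal G''}(b)$.

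Let $\mathcal N$ be a cover of $\mathcal G$. An edge $uv$ of $\mathcal G''$ with label $B$ corresponds to a $B$-path in $\mathcal G$. The lifts of that path to $\mathcal N$ match the copies of $u$ with those of $v$. These matchings define a cover $\mathcal N''$ of $\mathcal G''$.

If two vertices share a copy of $x_k$ in $\mathcal N''$, they also share one in $\mathcal N$. In both covers, each copy of $x_k$ belongs to exactly one copy of each $v\in V_k$. So the two covers identify variables in the same way, and carry the same model. By Lemma 3 for $\mathcal G''$,

$$F(\mathcal N)=F(\mathcal N'')\le F_{\mathcal G''}\le\widetilde F_{\mathcal G''}(b).$$

Take the supremum over $\mathcal N$ and apply Lemma 3 for $\mathcal G$. ▪

Splitting all labels into singletons in this proof shows that, on ferromagnets, every junction graph is at least as accurate as the ordinary Bethe approximation. We now come to the main result.

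**Theorem 4.** *The inequality $F_{\mathcal G}\le F_{\mathcal G'}$ holds for all ferromagnetic kernels if and only if $\mathcal G\succeq\mathcal G'$. More precisely:*

*(a) If $\mathcal G\succeq\mathcal G'$, then $F\le F_{\mathcal G}\le F_{\mathcal G'}$ for all ferromagnetic kernels.*

*(b) If $\mathcal G\not\succeq\mathcal G'$, then for each $\varepsilon>0$ there are ferromagnetic kernels with $F_{\mathcal G'}=F$ and $F_{\mathcal G}>F+\ln q-\varepsilon$.*

*(c) If $\mathcal G\succ\mathcal G'$, then $F_{\mathcal G}<F_{\mathcal G'}$ for all strictly ferromagnetic kernels.*

**Proof:** Part (a) is (4.1) with vanishing correction term.

For the other parts we need some test beliefs. Let $C$ be a component of the subgraph $T_i'\cap T_j'$, and let $\nu$ be a law for $(x_i,x_j)$. At vertices of $C$, give the pair the law $\nu$. Elsewhere, make $x_i,x_j$ independent, with the marginals of $\nu$. Make all other variables independent and uniform. These beliefs $b[C,\nu]$ are $\mathcal G'$-consistent. Since $C$ and the $T_k'$ are trees, their BK entropy is $H(\nu)+(n-2)\ln q$.

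(b) After renumbering, some edge $uv$ of $\mathcal G'$ carries the variables 1 and 2, while $\mathcal G$ has no $\{1,2\}$-path from $u$ to $v$. Set

$$\alpha_u=\alpha_v=\exp\big(-J(x_1-x_2)^2\big),\qquad J>0,\tag{4.2}$$

and let the other kernels be 1. Let $\nu$ be the true law of $(x_1,x_2)$, and $C$ the component containing $uv$. Then $b[C,\nu]$ has the true energy and the true entropy. So $F_{\mathcal G'}\le F$, and Lemma 3 gives equality.

Now let $J\to\infty$, so that $F\to-(n-1)\ln q$. We have $F_{\mathcal G}\le0$, by using point masses at zero as beliefs, and $H_{\mathcal G}$ is bounded. Hence any limit point $b$ of minimizers for $\mathcal G$ has $x_1=x_2$ almost surely at $u$ and at $v$. The energy is nonnegative, so it suffices to show $H_{\mathcal G}(b)\le(n-2)\ln q$.

By the chain rule, $H_{\mathcal G}(b)=\sum_k\eta_k$, where

$$\eta_k=\sum_{w\in V_k}H_{b_w}(x_k\mid x_{R_w\cap[k-1]})-\sum_{e\in T_k}H_{b_e}(x_k\mid x_{L(e)\cap[k-1]}).$$

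Each edge term is at least the term of either of its ends. Root $T_k$ anywhere and pair each edge with its end farther from the root. This gives $\eta_k\le H(x_k)\le\ln q$.

For $k=2$ we can do better. The path from $u$ to $v$ in $T_2$ has an edge whose label omits 1, and the term of this edge is $H(x_2)$. Remove it and root the two remaining trees at $u$ and $v$, whose terms vanish. Then $\eta_2\le-H(x_2)=-H(x_1)$. So $\eta_1+\eta_2\le0$, as required.

(c) Since $\mathcal G'\not\succeq\mathcal G$, some edge $uv$ of $\mathcal G$ carries variables $i,j$ for which $\mathcal G'$ has no $\{i,j\}$-path from $u$ to $v$. Make the replacement

$$\alpha_u\to\alpha_u e^{Kx_ix_j},\qquad\alpha_v\to\alpha_v e^{-Kx_ix_j}.\tag{4.3}$$

This changes neither $F$ nor $F_{\mathcal G}$. It subtracts $KD(b)$ from $\widetilde F_{\mathcal G'}(b)$, where

$$D(b)=\mathbb E_{b_u}x_ix_j-\mathbb E_{b_v}x_ix_j.$$

Let $b^\circ=b[C,\nu]$, where $C$ is the component of $u$ and $\nu$ is uniform on the diagonal. Then $v\notin C$, so $D(b^\circ)>0$.

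Strictly ferromagnetic kernels remain ferromagnetic for $|K|\le K_0$, for some $K_0>0$. Applying (a) at $K=\pm K_0$ gives

$$F_{\mathcal G}\le\widetilde F_{\mathcal G'}(b)-K_0|D(b)|\tag{4.4}$$

for all $\mathcal G'$-consistent $b$. Let $b^*$ minimize $\widetilde F_{\mathcal G'}$. If $D(b^*)\ne0$, we are done. Otherwise take $b=(1-t)b^*+tb^\circ$. By Lemma 2, $b^*$ is an interior minimum, so $\widetilde F_{\mathcal G'}(b)=F_{\mathcal G'}+O(t^2)$. But $D(b)=tD(b^\circ)$, so for small $t>0$ inequality (4.4) gives $F_{\mathcal G}<F_{\mathcal G'}$. ▪

Combining Theorem 4 with Section 2, we obtain the following.

**Corollary.** *One junction graph for $\mathcal R$ is most accurate for all ferromagnetic kernels if and only if $\mathcal R$ is locally acyclic. In that case the graphs with this property are exactly those with the fewest edges. For general $\mathcal R$, it is NP-complete to decide whether a given junction graph has a competitor that is never worse and sometimes better on ferromagnets.*

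The replacement (4.3) also shows why some restriction on the kernels is needed.

**Theorem 5.** *The inequality $|F_{\mathcal G}-F|\le|F_{\mathcal G'}-F|$ holds for all positive kernels if and only if $\mathcal G$ has no cycles or is equivalent to $\mathcal G'$.*

**Proof:** A graph without cycles is exact. Suppose the graphs are equivalent. The proof of Theorem 3 maps $M$-covers of $\mathcal G$ to $M$-covers of $\mathcal G'$ with the same identification of variables. This identification determines the matchings, so the map is one-to-one. Since $|E|=|E'|$, it is a bijection, and (3.2) gives $F_{\mathcal G}=F_{\mathcal G'}$.

Conversely, suppose the inequality always holds. Then $\mathcal G\succeq\mathcal G'$ by Theorem 4. Assume that $\mathcal G\succ\mathcal G'$ and that $\mathcal G$ has a cycle, and let $c$ be the number of its components. Take

$$\alpha_w=\exp\Big(-J\sum_{i,j\in R_w}(x_i-x_j)^2\Big)$$

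for all $w$. As $J\to\infty$, $F\to-c\ln q$. In a limit point of minimizers for $\mathcal G$, the variables in each region are equal, with a common law $\nu_C$ on each component $C$. That component contributes $(|V_C|-|E_C|)H(\nu_C)$ to the BK entropy, and this is at most zero if $C$ has a cycle. Hence $\liminf F_{\mathcal G}\ge-(c-1)\ln q$.

Fix $J$ so large that $F<F_{\mathcal G}\le F_{\mathcal G'}$, and apply (4.3). As $K$ increases from zero, $F$ and $F_{\mathcal G}$ stay fixed. Meanwhile $F_{\mathcal G'}$ varies continuously and tends to $-\infty$, because $D(b^\circ)>0$. For some $K$ we have $F_{\mathcal G'}=F<F_{\mathcal G}$, a contradiction. ▪

## 5. Comparing the Beliefs.

Now take $q=2$ and write $\sigma_k=2x_k-1$. By an *Ising ferromagnet in a positive field* we mean kernels

$$\ln\alpha_v=\sum_{\{i,j\}\subseteq R_v}J_{v,ij}\,\sigma_i\sigma_j+\sum_{k\in R_v}h_{v,k}\,\sigma_k$$

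with nonnegative coefficients, in which each total field $h_k=\sum_v h_{v,k}$ is positive. The GDL starts with all messages equal to 1. We update them in parallel by

$$m_{v,u}(x_{L(vu)})\ \propto\sum_{x_{R_v\setminus L(vu)}}\alpha_v\prod_{w\ne u}m_{w,v},$$

where $w$ runs over neighbors of $v$. The current belief at $v$ is proportional to $\alpha_v\prod_w m_{w,v}$.

We use four facts about finite Ising ferromagnets with nonnegative fields.

- The expectation of any product of spins is nondecreasing in the couplings and fields (Griffiths; see [6]).
- The plus boundary condition stochastically dominates every other boundary condition, including the free one (FKG; see [6]).
- The magnetization of a spin is concave in a field added to any set of spins, as long as all fields remain nonnegative (GHS [7]).
- In a finite cover of the interaction graph, with couplings and fields lifted, each copy of a spin has magnetization at least that of the original (Watanabe [12, Theorem 6.9]).

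Parallel bonds cause no difficulty in the last fact, since a bond can be subdivided by a spin with zero field.

**Theorem 6.** *For an Ising ferromagnet in a positive field, the GDL beliefs on any junction graph $\mathcal G$ converge to the unique minimizer of $\widetilde F_{\mathcal G}$. Let $\mu_k^{\mathcal G}$ be the mean of $\sigma_k$ under the limiting beliefs, and $\mu_k$ its true mean. If $\mathcal G\succeq\mathcal G'$, then*

$$\mu_k\le\mu_k^{\mathcal G}\le\mu_k^{\mathcal G'}\qquad\text{for all }k.\tag{5.1}$$

*Conversely, if (5.1) holds for all such kernels, then $\mathcal G\succeq\mathcal G'$.*

For ordinary belief propagation, convergence is due to Dembo and Montanari [5], and global optimality of the limit on arbitrary graphs to Koehler [8]. The use of GHS below is adapted from [5].

**Proof:** We may treat components separately. The universal covering tree of $\mathcal G$ carries an infinite Ising model, defined as for finite covers. Its degrees and couplings are bounded, and its fields are at least $h=\min_k h_k$. For a finite set $\Lambda$ of its spins, let $\langle\cdot\rangle^0_\Lambda$ and $\langle\cdot\rangle^+_\Lambda$ denote the free and plus states. As $\Lambda$ grows, expectations of spin products increase in the first and decrease in the second.

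After $t$ updates, the GDL belief at $v$ is the exact marginal for the kernels within distance $t$ of a copy of $v$ in this tree. By Griffiths' inequality, it converges to the marginal $b_v^{\mathcal G}$ of the limiting free state.

We claim that the free and plus limits agree. Let $\partial\Lambda$ consist of the spins of $\Lambda$ coupled to its complement. Fix a spin $\sigma$, and let $g(s)$ be its free mean in $\Lambda$ after adding $s$ to the fields on $\partial\Lambda$. If $\kappa$ bounds the total coupling at a spin, then $g(\kappa)\ge\langle\sigma\rangle^+_\Lambda$ and $g(-h)\ge\langle\sigma\rangle^0_{\Lambda\setminus\partial\Lambda}$. By concavity,

$$0\le\langle\sigma\rangle^+_\Lambda-\langle\sigma\rangle^0_\Lambda\le\frac{\kappa}{h}\Big(\langle\sigma\rangle^0_\Lambda-\langle\sigma\rangle^0_{\Lambda\setminus\partial\Lambda}\Big)\longrightarrow0.\tag{5.2}$$

Stochastically ordered laws with equal one-spin means are equal, which proves the claim. Also, $\mu_k^{\mathcal G}$ is continuous in the fields, being both an increasing and a decreasing limit of continuous functions.

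Next we identify the minimizer. Enumerate the finite covers of $\mathcal G$. Let $\mathcal N_r$ be the product of the first $r$, with the matchings acting coordinatewise. It covers each of them, so (3.1) and Lemma 3 give $F(\mathcal N_r)\to F_{\mathcal G}$ for all ferromagnetic kernels.

A finite graph has finite covers of arbitrarily large girth, so the girth of $\mathcal N_r$ tends to infinity. For fixed $\Lambda$ and large $r$, the magnetization of every copy of $\sigma_k$ in $\mathcal N_r$ therefore lies between the corresponding free and plus values in (5.2). These magnetizations thus tend uniformly to $\mu_k^{\mathcal G}$. Their average is $-\partial F(\mathcal N_r)/\partial h_k$. Integrating in $h_k$, passing to the limit, and using continuity, we find

$$\partial F_{\mathcal G}/\partial h_k=-\mu_k^{\mathcal G}.\tag{5.3}$$

Since $F_{\mathcal G}$ is a minimum of functions affine in $h_k$, every minimizer $b$ gives $\sigma_k$ the mean $\mu_k^{\mathcal G}$.

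By Lemma 2, such a $b$ is an interior stationary point. It is therefore the family of beliefs at a GDL fixed point [3, Theorem 2]. Unrolling the fixed-point equations expresses $b_v$ as the marginal of an arbitrarily deep piece of the covering tree, with positive weights on its boundary spins. So for each $\Lambda$ containing the spins of the root, $b_v$ is an average over boundary conditions for $\Lambda$. It is thus dominated by the limiting plus marginal $b_v^{\mathcal G}$. The means agree, so $b=b^{\mathcal G}$.

Watanabe's inequality, applied to $\mathcal N_r$, gives $\mu_k\le\mu_k^{\mathcal G}$. If $\mathcal G\succeq\mathcal G'$, the proof of Theorem 3 shows that the model on $\mathcal N_r$ is also carried by a cover of $\mathcal G'$. For large $s$, that cover is in turn covered by $\mathcal N'_s$. Apply Watanabe's inequality again, and let first $s$ and then $r$ tend to infinity. This gives $\mu_k^{\mathcal G}\le\mu_k^{\mathcal G'}$.

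Finally, suppose (5.1) always holds, and add $s\ge0$ to every total field. By (5.3), $F_{\mathcal G}-F_{\mathcal G'}$ is nondecreasing in $s$. It tends to zero as $s\to\infty$, because both terms lie between $F$ and the energy of the all-plus configuration. Hence $F_{\mathcal G}\le F_{\mathcal G'}$ in positive fields, and by continuity in zero field. Up to constant factors, the kernels (4.2) are zero-field Ising kernels. The proof of Theorem 4(b) therefore gives $\mathcal G\succeq\mathcal G'$. ▪

## References.

1. T. Abrishami and P. Knappe, "The global structure of locally chordal graphs," arXiv:2512.19044.

2. S. M. Aji and R. J. McEliece, "The generalized distributive law," *IEEE Trans. Inform. Theory*, vol. 46 (2000), pp. 325–343.

3. S. M. Aji and R. J. McEliece, "The generalized distributive law and free energy minimization," *Proc. 39th Allerton Conference*, 2001.

4. D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24 (1953), pp. 265–272.

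5. A. Dembo and A. Montanari, "Ising models on locally tree-like graphs," *Ann. Appl. Probab.*, vol. 20 (2010), pp. 565–592.

6. S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems.* Cambridge: Cambridge University Press, 2017.

7. R. B. Griffiths, C. A. Hurst, and S. Sherman, "Concavity of magnetization of an Ising ferromagnet in a positive external field," *J. Math. Phys.*, vol. 11 (1970), pp. 790–795.

8. F. Koehler, "Fast convergence of belief propagation to global optima: beyond correlation decay," *Advances in Neural Information Processing Systems 32*, 2019.

9. R. Mateescu, K. Kask, V. Gogate, and R. Dechter, "Join-graph propagation algorithms," *J. Artificial Intelligence Research*, vol. 37 (2010), pp. 279–328.

10. N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," *Advances in Neural Information Processing Systems 25*, 2012; arXiv:1202.6035.

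11. P. O. Vontobel, "Counting in graph covers: a combinatorial characterization of the Bethe entropy function," *IEEE Trans. Inform. Theory*, vol. 59 (2013), pp. 6018–6048.

12. Y. Watanabe, "A covering conjecture for the first Lee-Yang zero of the ferromagnetic Ising model," arXiv:2612.02542.

13. A. Weller and T. Jebara, "Clamping variables and approximate inference," *Advances in Neural Information Processing Systems 27*, 2014.

14. M. Welling, T. P. Minka, and Y. W. Teh, "Structured region graphs: morphing EP into GBP," *Proc. Uncertainty in Artificial Intelligence*, 2005.

15. J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inform. Theory*, vol. 51 (2005), pp. 2282–2312.
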